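# HORIZON GROWTH OF THE SET OF POSSIBLY OPTIMAL STRATEGIES IN MARKOV DECISION PROCESSES WITH IMPRECISE REWARDS

Claude

*Autonomous unpublished manuscript*

We consider a stage invariant, finite state, finite action Markov decision process whose rewards are affine in $N$ imprecisely known parameters confined to a bounded set. We ask how many $K$-stage strategies must be kept, as $K$ grows, so that one of them is optimal at each parameter value. For Lebesgue almost all transition probabilities and constant reward terms, we prove two bounds. If there is one parameter, or if there are two states, polynomially many strategies suffice, with a degree that may depend on the data. For any $N$, the asymptotic growth factor per stage is at most an explicit integer $B(N)\le((1+\sqrt5)/2)^N$, whatever the numbers of states and actions. Conversely, with at least two parameters and three states, there are open sets of problems with exponential growth. The largest growth factors that occur on sets of positive measure are exactly $1,2,3,4,7$ for $N=1,2,3,4,5$.

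---

White and El-Deib (1986) model imprecise rewards by letting them depend affinely on a parameter known only to lie in a given set. They seek a smallest collection of parameter independent strategies containing an optimal one for each parameter value. For a finite horizon they compute it by successive approximations. For the discounted infinite horizon they show that finitely many stationary policies suffice. They leave open both the computational feasibility of their procedures and the use of successive approximations for the infinite horizon.

A question lies between their two cases. Fix a problem and lengthen the horizon. The optimal reward functions converge to a function with finitely many affine pieces, but how many pieces do they have along the way, when the data are not specially tuned? We show that the answer turns on the number $N$ of parameters:

1. for almost all data, the growth factor per stage is bounded in terms of $N$ alone (Proposition 1);
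2. for almost all data, growth is polynomial if $N=1$ or if there are two states (Proposition 2);
3. for $N\ge2$ and three or more states, growth is exponential on some open sets of data, and with enough states the first bound is attained for $N\le5$ (Proposition 3).

Recursions on sets of affine functions appear in Smallwood and Sondik (1973), White and Kim (1980), and Barrett and Narayanan (2008), and it is well known that such sets can grow very quickly (see Hauskrecht 2000). Lower bounds for parametric shortest paths (Carstensen 1983) and for value iteration (Balaji et al. 2019) use specially built instances of increasing size. Smoothed analysis (Spielman and Teng 2004; Röglin and Teng 2009) obtains polynomial bounds from independent perturbations of the coefficients. That independence is unavailable here, because the same few numbers recur at every stage. The turnpike theorem of Shapiro (1968) controls parameter values at which the infinite horizon optimum is unique, but a parameter set typically crosses ties, and all of the growth occurs near them. Varonka and Watanabe (2025) study value iteration among tied actions, with the different aim of deciding reachability. We know of no earlier bounds in the horizon for almost all data.

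Several of our tools come from elsewhere. Controlling a piecewise affine map by the number of its singularities that meet at a point is an idea of Buzzi (1997), and Cowieson (2002) bounds that number for generic expanding maps. Kruglikov and Rypdal (2006) exhibit a piecewise affine contraction that expands angles, so that its iterates have exponentially many pieces. Our lower bounds realize their mechanism robustly in a Markov decision process, using folding maps like those of Montúfar et al. (2014). Estimating how often a power series with bounded coefficients is small is a device familiar from Solomyak (1995).

Section 1 formulates the problem and compares optimal strategies at nearby parameter values. Sections 2 and 3 prove the upper bounds, Section 4 constructs the examples, and Section 5 lists what remains open.

## 1. The Finite Horizon Problem

We use the following notation:

- $S=\{1,\dots,n\}$, $n\ge2$, is the *state space*;
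- $A(i)$ is the finite *action space* of state $i$, listed in a fixed order;
- $\Lambda=\prod_iA(i)$ is the set of *policies*;
- $p(i,a)$ is the row vector of *transition probabilities*, and $P_\lambda$ has rows $p(i,\lambda(i))$;
- $\beta\in(0,1]$ is the *discount factor*;
- $\mathscr P\subset\mathbf R^N$, $N\geq 1$, is the bounded *parameter set*;
- $r(i,a,\rho)=h^1(i,a)+h^2(i,a)\rho$ is the *reward*;
- $v_0(\rho)\in\mathbf R^n$ is the *terminal reward*, affine in $\rho$.

Indices count stages remaining. For every $\rho\in\mathbf R^N$, let

$$q_k(i,a,\rho)=r(i,a,\rho)+\beta p(i,a)v_k(\rho),\qquad v_{k+1}(i,\rho)=\max_a q_k(i,a,\rho).\tag{1}$$

A *strategy* $(\lambda_0,\dots,\lambda_{K-1})\in\Lambda^K$ is *optimal at* $\rho$ if $\lambda_k(i)$ attains the maximum in (1) for all $i$ and $k<K$. Let $M_K$ be the least size of a set of strategies containing an optimal one for each $\rho\in\mathscr P$. Let $\lambda_k(\rho)$ be the policy that selects the first maximizer in each state. We bound $M_K$ from above by counting the words $(\lambda_k(\rho))_{k<K}$.

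When all transition probabilities are positive, a strategy that attains $v_K(i,\rho)$ from one state $i$ must be optimal in every state after its first transition. Hence the least number of strategy reward functions whose maximum is $v_K(i,\cdot)$ on $\mathscr P$ lies between $M_{K-1}$ and $M_K$. Thus $M_K$ also measures the fully pruned sets of the successive approximations procedure.

Throughout, *almost all* refers to Lebesgue measure on $(p,h^1)$, with $S$, $A$, $\beta$, $h^2$, $v_0$ and $\mathscr P$ fixed arbitrarily. Constants may depend on all the data, but not on $\rho$, $k$ or $K$. Our first assumption is the following.

**A1.** The smallest transition probability $p_{\min}$ is positive.

Let $X$ be $\mathbf R^n$ modulo constant vectors, with norm $\|x\|=\max_ix(i)-\min_ix(i)$. Matrices with unit row sums act on $X$, and row vectors with zero sum are the linear functionals on $X$. Write $\mathbf 1_i$ for the $i$th unit vector. Fix $\theta$ with $\beta(1-p_{\min})\le\theta<1$. Any two transition rows $p',p''$ satisfy $\beta|(p'-p'')x|\le\theta\|x\|$. It follows that (1) defines a $\theta$-contraction of $X$. Let $u(\rho)$ be its fixed point.

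Define the *error* $e_k(\rho)=v_k(\rho)-u(\rho)\in X$ and the *gaps*

$$\Delta(i,a,\rho)=\max_b\{r(i,b,\rho)+\beta p(i,b)u(\rho)\}-\{r(i,a,\rho)+\beta p(i,a)u(\rho)\}\ge0 .$$

Then, in $X$,

$$e_{k+1}=\Big(\max_a\{\beta p(i,a)e_k-\Delta(i,a,\rho)\}\Big)_{i\in S},\qquad\|e_{k+1}\|\le\theta\|e_k\|,\tag{2}$$

with the same maximizers as in (1). Comparison with an action of zero gap gives

$$\Delta(i,a,\rho)\le\|e_k(\rho)\|\quad\text{whenever $a$ maximizes }q_k(i,\cdot,\rho).\tag{3}$$

By the contraction property, the gaps and the $X$-valued functions $u,v_k,e_k$ are Lipschitz in $\rho$, with a constant $L\ge1$ independent of $k$.

For $\lambda\in\Lambda$, let $u_\lambda(\rho)\in X$ be the fixed point obtained when only $\lambda$ is allowed. For $a\ne\lambda(i)$, put

$$\Delta_\lambda(i,a,\rho)=r(i,\lambda(i),\rho)-r(i,a,\rho)+\beta[p(i,\lambda(i))-p(i,a)]u_\lambda(\rho).$$

Both $u_\lambda$ and $\Delta_\lambda$ are affine in $\rho$. If the actions of $\lambda$ have zero gaps at $\rho$, then $u=u_\lambda$ and $\Delta=\Delta_\lambda$ at $\rho$. We make two assumptions of general position.

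**A2.** For each $\lambda$ and each set $J$ of pairs $(i,a)$ with $a\neq\lambda(i)$, the affine space
$$E(\lambda,J)=\{\rho\in\mathbf R^N:\Delta_\lambda(i,a,\rho)=0\text{ for all }(i,a)\in J\}$$
is empty or has dimension $N-\#J\ge0$.

**A3.** Each $P_\lambda$ is invertible on $X$. Moreover, take any policies $\mu_0,\mu_1,\dots$, integers $0\le k_1<\dots<k_{n-1}$, states $i_l$, and distinct actions $a_l,b_l\in A(i_l)$. Then the functionals
$$[p(i_l,a_l)-p(i_l,b_l)]P_{\mu_{k_l-1}}\cdots P_{\mu_0},\qquad l=1,\dots,n-1,$$
are linearly independent.

**Lemma 1.** *A1, A2 and A3 hold for almost all $(p,h^1)$.*

**Proof.** This is clear for A1. Fix such a $p$. The linear part of $\Delta_\lambda(i,a,\cdot)$ does not involve $h^1$. Its constant term is $-h^1(i,a)$ plus a function of the rewards of $\lambda$. If the linear parts indexed by $J$ are independent, then $E(\lambda,J)$ has dimension $N-\#J$. Otherwise it is empty for almost all $h^1$. This proves A2.

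A3 requires countably many determinants to be nonzero. Each is a polynomial on the affine space of arrays $p$ with unit row sums, so it suffices to show that none vanishes identically there. Let $Q$ have unit row sums and $n-1$ distinct positive eigenvalues on $X$. Let $c$ be a functional that vanishes on no eigenvector. Put $p(i,a)=Q_i+\eta s_ac$, where $Q_i$ is the $i$th row of $Q$ and the $s_a$ are distinct numbers.

At $\eta=0$, each $P_\lambda=Q$ is invertible on $X$. The determinant of the functionals in A3 is
$$\eta^{n-1}\prod_l(s_{a_l}-s_{b_l})\,\big(\det[cQ^{k_l}]_l+O(\eta)\big).$$
In an eigenbasis, $\det[cQ^{k_l}]_l$ is a nonzero multiple of a generalized Vandermonde determinant with distinct positive nodes. It is therefore nonzero. ∎

The next lemma underlies both upper bounds. It says that two parameter values produce the same policy at all but a small fraction of steps, until the error falls to the order of the distance between them.

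**Lemma 2.** *Assume A1 and A3, and let $\varepsilon,\gamma>0$. There is a constant $C$ with the following property. If $|\rho-\rho'|\le\gamma\|e_k(\rho)\|$ and $I$ is an interval of integers in $[0,k]$, then $\lambda_j(\rho)\ne\lambda_j(\rho')$ for at most $\varepsilon\,\#I+C$ indices $j\in I$.*

**Proof.** We may assume $\rho\ne\rho'$, so that $m_j=\|e_j(\rho)\|>0$ for $j\le k$. Fix a positive integer $T\ge(n-2)/\varepsilon$. Let $0<\eta\le1/(2L)$ be small, as specified below. Call $j\le k$ *regular* if $|\rho-\rho'|\le\eta m_j$ and no gap at $\rho$ lies in $(\eta m_j,2m_j]$.

Since $m_{j+1}\le\theta m_j$, each gap violates the second condition for a bounded number of $j$. Since $|\rho-\rho'|\le\gamma\theta^{k-j}m_j$, the first condition also fails for a bounded number of $j$. So the number of irregular indices is bounded.

Let $j$ be regular and $j\le l<j+T$. By (3), any action used at step $l$, at either $\rho$ or $\rho'$, has a gap at $\rho$ of at most $m_j+2L|\rho-\rho'|\le2m_j$. By regularity, that gap is at most $\eta m_j$. Hence (2) gives
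$$e_l(\rho)=\beta^{l-j}P_{\lambda_{l-1}(\rho)}\cdots P_{\lambda_j(\rho)}e_j(\rho)+O(\eta m_j).$$
Here and below, the implied constants depend only on the data and $T$.

Suppose $\lambda_l(\rho)$ and $\lambda_l(\rho')$ select different actions $a$ and $b$ in state $i$. The function
$$q_l(i,a,\cdot)-q_l(i,b,\cdot)=\beta[p(i,a)-p(i,b)]e_l-\Delta(i,a,\cdot)+\Delta(i,b,\cdot)$$
is nonnegative at $\rho$, nonpositive at $\rho'$, and $3L$-Lipschitz. Its value at $\rho$ is thus $O(\eta m_j)$, and so
$$[p(i,a)-p(i,b)]P_{\lambda_{l-1}(\rho)}\cdots P_{\lambda_j(\rho)}e_j(\rho)=O(\eta m_j).$$
If this happened for $n-1$ values of $l$, the functionals on the left would form a basis of the dual of $X$, by A3. Only finitely many such bases arise for a given $T$. We would obtain $m_j=O(\eta m_j)$, which is false when $\eta$ is small enough. Thus $[j,j+T)$ contains at most $n-2$ disagreements.

Now scan $I$ from the left, skipping irregular indices and starting a window of length $T$ at each uncovered regular index. At most $\#I/T+1$ windows are used, and the bound follows. ∎

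## 2. The Multiple Parameter Case

Define
$$B(t,d)=\sum_{j=0}^d\binom tj,\qquad B(N)=\max_{0\le t\le N}B(t,N-t).$$
The first values of $B(N)$ are $1,2,3,4,7,11,16$. With $\varphi=(1+\sqrt5)/2$, we have $B(t,d)\le\varphi^d(1+1/\varphi)^t=\varphi^{t+d}$. Hence $B(N)\le\varphi^N$.

**Proposition 1.** *Under A1, A2 and A3, and hence for almost all $(p,h^1)$,*
$$\limsup_{K\to\infty}M_K^{1/K}\le B(N).$$

The formula reflects a trade-off. Keeping $t$ extra actions tied uses up $t$ parameters, which leaves $N-t$ parameters to vary the choice among those actions. The following lemma counts the choices at one step.

**Lemma 3.** *For each $i\in S$, let a list of $1+t_i$ affine functions on $\mathbf R^d$ be given, where $\sum_it_i=t$. The tuple of first maximizers of the lists takes at most $B(t,d)$ values on $\mathbf R^d$.*

**Proof.** The case $d=0$ is trivial. Otherwise, select one point for each tuple that occurs. Subtract small increasing constants along each list, so that its functions become distinct and the first maximizers at the selected points become unique. These points now lie in distinct linear regions of the vector of maxima. By Theorem 3.6 of Montúfar, Ren and Zhang (2022), such a vector has at most $\sum_{I\subseteq S,\,\#I\le d}\prod_{i\in I}t_i$ linear regions. This sum counts certain subsets of size at most $d$ of a set of size $t$, so it is at most $B(t,d)$. ∎

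**Proof of Proposition 1.** Fix $\varepsilon>0$. Given $\rho\in\mathscr P$, choose a policy $\lambda$ with zero gaps at $\rho$. List the $m$ pairs $(i,a)$ with $a\ne\lambda(i)$ in order of their gaps $\Delta_1\le\dots\le\Delta_m$ at $\rho$. Let $J_t$ consist of the first $t$ pairs, and let $E_t=E(\lambda,J_t)$. Let $t^*$ be the largest $t$ for which $E_t$ is nonempty. By A2, $t^*\le N$.

For $0\le t\le t^*$, let $\rho^t$ be the point of $E_t$ nearest to $\rho$. Thus $\rho^0=\rho$, while the other $\rho^t$ need not lie in $\mathscr P$. The distance to the solution set of a consistent linear system is at most a constant times the residual, and the residual of an inconsistent system is bounded away from zero. Only finitely many systems occur, so there are constants $C_1,\delta>0$ such that
$$|\rho-\rho^t|\le C_1\Delta_t\quad(1\le t\le t^*),\qquad\Delta_{t^*+1}\ge\delta\quad\text{if }t^*<m.$$

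For $1\le t\le m$, let $k_t$ be the number of $k\in[0,K)$ with $2\|e_k(\rho)\|\ge\Delta_t$. By (2), these $k$ form an initial segment. Put $k_0=K$ and $k_{m+1}=0$. Then $k_0\ge k_1\ge\dots\ge k_{t^*+1}$. Since $e_0$ is bounded on $\mathscr P$, the last of these numbers is bounded by a constant. Call $\lambda$, the ordering of the pairs, and $k_1,\dots,k_{t^*+1}$ the *type* of $\rho$. There are $O(K^N)$ types.

For $t\le t^*$, let $w^t=(\lambda_k(\rho^t))_{k<k_t}$. These words have two properties.

**a.** *The word $w^t$ differs from the first $k_t$ letters of $w^0$ in at most $\varepsilon K+C$ places.* This is trivial if $t=0$ or $k_t=0$. Otherwise $|\rho-\rho^t|\le2C_1\|e_{k_t-1}(\rho)\|$, and Lemma 2 applies.

**b.** *There is a constant $C_2$ such that, for $k_{t+1}\le k<k_t-C_2$, the policy $\lambda_k(\rho^t)$ uses only actions of $\lambda$ and of $J_t$.* This is trivial if $t=m$. Otherwise, choose an integer $C_2\ge 0$ with $2C_1\theta^{C_2}\le1/(2L)$. For the stated $k$, we then have $|\rho-\rho^t|\le\|e_k(\rho)\|/(2L)$. By (3), an action of $\lambda_k(\rho^t)$ has a gap at $\rho$ of at most $2\|e_k(\rho)\|<\Delta_{t+1}$, as required.

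Fix a type, and let $W_t$ be the set of words $w^t$ arising from parameter values of that type. Let $W_{t^*+1}=\Lambda^{k_{t^*+1}}$, a set of bounded size. For large $K$, a word of length at most $K$ can be altered in at most $2\varepsilon K+2C$ places in at most $e^{\omega K}$ ways, where $\omega\to0$ as $\varepsilon\to0$. Consequently the words of $W_t$ have at most $e^{\omega K}\#W_{t+1}$ distinct prefixes of length $k_{t+1}$. For $t<t^*$ this follows from (a), applied to $t$ and $t+1$, and for $t=t^*$ it is immediate.

A prefix of $w^t$ of length $k$ determines $v_k(\rho^t)$ as an affine function of $\rho^t\in E_t$, and $E_t$ has dimension $N-t$. For $k$ in the range of (b), Lemma 3 therefore allows at most $B(t,N-t)\le B(N)$ next letters. Hence
$$\#W_t\le(\#\Lambda)^{C_2}\,e^{\omega K}\,B(N)^{k_t-k_{t+1}}\,\#W_{t+1}.$$
Multiplying over $t$ and summing over types gives $M_K=O\big(K^Ne^{(N+1)\omega K}B(N)^K\big)$. Now let $\varepsilon\to0$. ∎

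## 3. The Single Parameter and Two State Cases

Since $B(1)=1$, Proposition 1 gives subexponential growth for one parameter. Discarding a further null set gives a polynomial bound.

**Proposition 2.** *Suppose $N=1$ or $n=2$. For almost all $(p,h^1)$, there is a constant $C$, depending on the data, such that $M_K\le CK^C$ for all $K\ge1$.*

For $N=1$, we will show that the difference between the values of two competing actions cannot have a very small slope where it vanishes. Convexity then limits the number of its zeros. Two lemmas prepare the slope estimate.

A *switch* is a pair of policies $\lambda^0,\lambda^1$ that differ in just one state $i$, where $a=\lambda^0(i)$ precedes $b=\lambda^1(i)$. For a given switch, write $P_0,P_1$ for the two transition matrices and $c=p(i,b)-p(i,a)$. For $\sigma\in\{0,1\}^T$, define
$$D_\sigma(p)=1+\sum_{j=1}^T\sigma_j\beta^j\,cP_{\sigma_1}\cdots P_{\sigma_{j-1}}\mathbf 1_i .$$
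Each $x\in X$ generates a binary sequence $(\tau_k)$ by
$$x_0=x,\qquad\tau_k=1\iff cx_k>0,\qquad x_{k+1}=\beta P_{\tau_k}x_k.\tag{4}$$

Call $(p,x)$ *good* if there are $\theta\in[\beta(1-p_{\min}),1)$ and $\varepsilon,Q>0$ with the following property. For all large $k$, with $T=\lceil Q\log k\rceil$, every $\sigma\in\{0,1\}^T$ that differs from $(\tau_{k-1},\dots,\tau_{k-T})$ in at most $\varepsilon T$ places satisfies
$$|D_\sigma(p)|\ge\theta^{T/2}.\tag{5}$$

**Lemma 4.** *For each switch, almost every pair $(p,x)$ is good.*

**Proof.** Fix a rational $\theta\in(0,1)$. It suffices to consider the convex set of $p$ with $\beta(1-p_{\min})\le\theta$. Let $\bar p$ be the array with uniform rows. For $p$ in this set and $0<z\le1$, put $p^z=(1-z)\bar p+zp$, which also lies in the set.

Replacing $p$ by $p^z$ multiplies $c$ by $z$, and also multiplies the maps $P_0,P_1$ on $X$ by $z$. Therefore *the sequence $(\tau_k)$ does not depend on $z$*. On the other hand,
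$$D(z):=D_\sigma(p^z)=1+\sum_j\alpha_jz^j,\qquad|\alpha_j|\le\theta^j .$$

We claim that there are constants $C$ and $\nu\geq 1$, depending only on $\theta$, such that for all $y>0$,
$$\operatorname{meas}\{z\in[0,1]:|D(z)|<y\}\le Cy^{1/\nu}.\tag{6}$$
Choose $1<R<R'<1/\theta$. On the complex disk $|z|\le R'$, we have $|D|\le G=1/(1-\theta R')$. Since $D(0)=1$, Jensen's formula bounds the number of zeros $z_l$ in $|z|<R$ by a constant $\nu$.

Divide $D$ by the Blaschke factors $R(z-z_l)/(R^2-\bar z_lz)$. The quotient $\tilde D$ has no zeros in $|z|<R$, is bounded there by $G$, and satisfies $|\tilde D(0)|\ge1$. Harnack's inequality for $\log(G/|\tilde D|)$ bounds $|\tilde D|$ below by a positive constant on $|z|\le1$. Each Blaschke factor has modulus at least $|z-z_l|/(2R)$ there. So if $z\in[0,1]$ is at distance at least $\eta\in(0,1]$ from every $z_l$, then $|D(z)|$ is at least a constant times $\eta^\nu$. This proves (6).

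Choose $\varepsilon$ so small that, for every $T$, at most $\theta^{-T/(4\nu)}$ binary words lie within $\varepsilon T$ places of a given word of length $T$. Take $Q=8\nu/\log(1/\theta)$. For fixed $p$, $x$ and $k$, the set of $z$ for which $p^z$ violates (5) for some admissible $\sigma$ has measure at most $C\theta^{T/(4\nu)}\le Ck^{-2}$. By the Borel–Cantelli lemma, almost every $z$ violates (5) for only finitely many $k$.

For these $\theta,\varepsilon,Q$, the pairs $(p,x)$ with infinitely many violations form a Borel set. Polar coordinates about $\bar p$ and Fubini's theorem show that it is null. ∎

**Lemma 5.** *Let $N=1$. For almost all $(p,h^1)$ the following holds. Suppose that $\lambda^0,\lambda^1$ is a switch and that $\Delta_{\lambda^0}(i,b,\cdot)$ is nonconstant, with zero $\rho^*$. Then $(p,\,v_k(\rho^*)-u_{\lambda^0}(\rho^*))$ is good for every $k$.*

**Proof.** Fix a $p$ that satisfies A1 and A3 and for which almost every $x$ is good. Whether $\Delta_{\lambda^0}(i,b,\cdot)$ is constant does not depend on $h^1$. For a strategy $w=(\mu_0,\dots,\mu_{k-1})$, let $v^w(\rho)$ be its expected reward vector. The point $\rho^*$ is affine in $h^1$, and hence so is $x^w=v^w(\rho^*)-u_{\lambda^0}(\rho^*)$.

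For $y\in\mathbf R^n$, add $y(j)-\beta p(j,a')y$ to every $h^1(j,a')$. (This is the reward shaping of Ng, Harada and Russell 1999.) The change adds $y$ to $u_{\lambda^0}$, leaves $\rho^*$ fixed, and adds $y-\beta^kP_{\mu_{k-1}}\cdots P_{\mu_0}y$ to $v^w$. By A3, the affine map $h^1\mapsto x^w$ is therefore onto $X$. So $(p,x^w)$ is good for almost all $h^1$. There are countably many $w$, and $v_k(\rho^*)=v^w(\rho^*)$ for one of them. ∎

**Proof of Proposition 2.** Assume A1, A2 and A3.

*The case $N=1$.* Assume also the conclusion of Lemma 5. The closure of $\mathscr P$ is compact, so it suffices to count the words $(\lambda_k(\rho))_{k<K}$ on a neighborhood of each point $\rho^*$. Choose a bounded open interval $U\ni\rho^*$ on which the gaps that are positive at $\rho^*$ stay bounded away from zero. By (2) and (3), there is a $k_0$ such that, for $k\ge k_0$ and $\rho\in U$, every maximizer has zero gap at $\rho^*$.

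If only one policy has zero gaps at $\rho^*$, at most $(\#\Lambda)^{k_0}$ words occur on $U$. Otherwise A2 implies that exactly two policies do, and that they form a switch $\lambda^0,\lambda^1$. It also implies that $\Delta_{\lambda^0}(i,b,\cdot)$ and $\Delta_{\lambda^1}(i,a,\cdot)$ have nonzero slopes. At each $\rho\in U$, one of the two policies has zero gaps. Hence, for some constant $\gamma$,
$$|\rho-\rho^*|\le\gamma\max\{\Delta(i,a,\rho),\Delta(i,b,\rho)\},\qquad\rho\in U.\tag{7}$$

Write $\Delta_{\lambda^0}(i,b,\rho)=-\kappa(\rho-\rho^*)$, where $\kappa\ne0$. Let $g_k=q_k(i,b,\cdot)-q_k(i,a,\cdot)$ and $y_k=v_k-u_{\lambda^0}$. Let $s_k(\rho)$ be $1$ if $g_k(\rho)>0$ and $0$ otherwise. For $k\ge k_0$ and $\rho\in U$, we have $\lambda_k(\rho)=\lambda^{s_k(\rho)}$ and
$$g_k=\kappa(\rho-\rho^*)+\beta cy_k,\qquad y_{k+1}=\beta P_{s_k}y_k+s_k\kappa(\rho-\rho^*)\mathbf 1_i.\tag{8}$$
At $\rho^*$ this is recursion (4), with $x=y_{k_0}(\rho^*)$ and $\tau_k=s_{k_0+k}(\rho^*)$. The pair $(p,x)$ is good. Let $\theta,\varepsilon,Q$ be its constants, let $k$ be large, and put $T=\lceil Q\log(k-k_0)\rceil$.

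The functions in (8) are continuous and have finitely many affine pieces. The derivative of $y_{k-T}$ is bounded in $X$, uniformly in $k$. Unrolling (8) for $T$ steps gives, at all but finitely many points of $U$,
$$g_k'=\kappa D_\sigma(p)+O(\theta^T),\qquad\sigma=(s_{k-1},\dots,s_{k-T}).\tag{9}$$

Suppose $g_k(\rho)=0$ for some $\rho\in U\setminus\{\rho^*\}$. Then $a$ and $b$ are both maximizers, so (3) and (7) give $|\rho-\rho^*|\le\gamma\|e_k(\rho)\|$. By continuity, $|\tilde\rho-\rho^*|\le2\gamma\|e_k(\tilde\rho)\|$ for all $\tilde\rho$ near $\rho$. Apply Lemma 2 to $\tilde\rho$ and $\rho^*$, with constants $\varepsilon/2$ and $2\gamma$ and with $I=[k-T,k-1]$. The word $\sigma$ at $\tilde\rho$ differs from that at $\rho^*$ in at most $\varepsilon T/2+C\le\varepsilon T$ places. By (5) and (9), the right derivative of $g_k$ at $\rho$ has absolute value at least
$$|\kappa|\theta^{T/2}-O(\theta^T)\ge k^{-C_3}.$$
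This holds for all $k\ge k_1$, with constants $C_3$ and $k_1\geq k_0$ independent of $\rho$.

In particular, $g_k$ has finitely many zeros in $U$. Between consecutive zeros, $g_k'$ has mean zero. It therefore varies there by at least $k^{-C_3}$, unless the left zero is $\rho^*$. But $g_k$ is an affine function plus a fixed linear combination of the functions $v_k(j,\cdot)$, which are convex and have slopes $O(k)$. So $g_k'$ has total variation $O(k)$, and $g_k$ has $O(k^{C_3+1})$ zeros in $U$.

The zeros of all the $g_k$ with $k_1\le k<K$ cut $U$ into $O(K^{C_3+2})$ points and intervals. On each of these, at most $(\#\Lambda)^{k_1}$ words occur.

*The case $n=2$.* Here $X$ is a line. By A3, different actions of a state have different transition rows, and each $P_\lambda$ acts on $X$ as a nonzero scalar. Fix a small $\eta>0$. Given $\rho$, and as long as $e_k\ne0$, let $G_k$ be the set of pairs $(i,a)$ with gap at most $\eta\|e_k\|$.

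As in Lemma 2, for all but a bounded number of $k$ no gap lies in $(\eta\|e_k\|,\|e_k\|]$. At such steps, (3) shows that only pairs in $G_k$ are used. If $\eta$ is small enough in terms of the data, (2) then shows that $G_k$ and the sign of $e_k$ determine both $\lambda_k(\rho)$ and the sign of $e_{k+1}$. The sets $G_k$ decrease with $k$. Once $e_k=0$, the policy no longer changes.

Each word thus consists of a bounded number of blocks, and each block is determined by its length and one of finitely many labels. The number of words of length $K$ is therefore polynomial in $K$. ∎

## 4. Examples: Exponential Growth

We begin with a small problem in which no strategy can be eliminated.

**Example 1.** Let $n=3$, $\beta=0.9$, $v_0=0$ and $\mathscr P=[0,1]^2$, with the following data.

| State | Action | Reward | Transition probabilities |
|---|---|---|---|
| 1 | $a$ | $\rho_1$ | $(0.80,\ 0.05,\ 0.15)$ |
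| 1 | $b$ | $\rho_2$ | $(0.20,\ 0.35,\ 0.45)$ |
| 2 | – | $0$ | $(0.50,\ 0.30,\ 0.20)$ |
| 3 | – | $1$ | $(0.50,\ 0.20,\ 0.30)$ |

Use the coordinates $x=e(1)-[e(2)+e(3)]/2$ and $\tau=e(2)-e(3)$ on $X$. For $|\xi|\le0.3$, let
$$\rho(\xi)=\tfrac1{91}(41-73\xi,\ 41-127\xi)\in\mathscr P.$$
Substitution shows that $u(\rho(\xi))=-\frac{100}{91}(\xi,1)$ and that all gaps vanish. Recursion (2) becomes
$$x_{k+1}=\beta(0.3|x_k|-0.05\tau_k),\qquad\tau_{k+1}=0.1\beta\tau_k .$$
The error tends to zero, but its direction $\xi_k=x_k/\tau_k$ follows the expanding map
$$\xi_{k+1}=3|\xi_k|-\tfrac12,\qquad\xi_0=\xi.$$
Action $a$ is the unique maximizer when $\xi_k>0$, and action $b$ when $\xi_k<0$. Each of the intervals $\pm[0.05,0.28]$ is mapped onto $[-0.35,0.34]$, which contains both. Every finite sign sequence therefore occurs.

Thus each of the $2^K$ strategies is the only optimal one for some $\rho\in\mathscr P$, although two policies suffice for the infinite horizon. Taking $\xi$ as the sole parameter shows that the exceptional null sets in Propositions 1 and 2 cannot be dropped when $N=1$.

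The next result shows that such behavior survives perturbation of the data, and that more parameters give faster growth.

**Proposition 3.** *Let $N\ge2$, $\beta\in(0,1]$, $v_0=0$ and $\mathscr P=[-2,2]^N$. In each of the following cases there are action spaces of size at most two, and a nonempty open set of data $(p,h^1,h^2)$, for which $M_K\ge m^K$ for all $K$:*

1. *$n\ge3$ and $m=2$;*
2. *$N\le5$, $n\ge N+1$ and $m=B(N)$;*
3. *$N\ge5$, $n\ge N+1$ and $m=7^{\lfloor N/5\rfloor}$.*

Write $y^+=\max\{y,0\}$. Consider a map $F:\mathbf R^d\to\mathbf R^d$ of the form
$$F(x)=Gx+g+\sum_{i=1}^tb_i\,\ell_i(x)^+,$$
where $b_i\in\mathbf R^d$ and the $\ell_i$ are affine functions. Call $F$ a *$(t,d,m)$-fold* if it has zeros $z_1,\dots,z_m$ at which no $\ell_i$ vanishes, the sign vectors of $(\ell_1,\dots,\ell_t)$ are distinct, and the Jacobians $F_1,\dots,F_m$ are nonsingular.

**Lemma 6.** *If a $(t,d,m)$-fold with $m\ge2$ exists, then the conclusion of Proposition 3 holds for this $m$ whenever $N\ge t+d$ and $n\ge t+d+1$.*

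**Proof.** Surplus parameters can be held at zero, so let $N=t+d$. We use maximum norms on coordinates. Rescale $x$ so that the $z_j$ lie in $(-1,1)^d$. Choose closed cubes $Z_j\subset[-1,1]^d$ of a common radius $\eta$ about the $z_j$, on which no $\ell_i$ vanishes. Then $F(x)=F_j(x-z_j)$ on $Z_j$. Choose $R$ with $2\|F_j^{-1}\|\le R\eta$ for all $j$.

*Transitions.* Since $m\ge2$, the map $F$ is not affine, and we may assume $b_1\ne0$. Since $n-d-2\ge t-1$, we can take $w_1=0$ and linearly independent $w_2,\dots,w_t$ in $\mathbf R^{n-d-2}$. The vectors $(w_i,Rb_i,0)$ are then independent, as are $\mathbf 1_1,\dots,\mathbf 1_t$ in $X$. So there are linear coordinates $(s,x,\tau)\in\mathbf R^{n-d-2}\times\mathbf R^d\times\mathbf R$ on $X$ in which $\mathbf 1_i=(w_i,Rb_i,0)$ for $i\le t$.

Let $\hat\ell_i$ be the functional on $X$ that equals $\ell_i(x)$ at $(s,x,1)$. Choose functionals $\chi_1,\dots,\chi_n$ such that $e\mapsto(\chi_ie)_{i\in S}$ induces the linear map $(s,x,\tau)\mapsto(0,R(Gx+g\tau),\tau)$ of $X$. Give every state an action $0$, and give states $1,\dots,t$ an action $1$ as well. With $\bar p$ the uniform row, put
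$$p(i,0)=\bar p+\alpha\chi_i,\qquad p(i,1)=\bar p+\alpha(\chi_i+\hat\ell_i),$$
where $\alpha>0$ is small enough for A1 to hold. When all gaps vanish, recursion (2) is positively homogeneous and sends
$$(s,x,1)\ \mapsto\ \alpha\beta\Big(\sum_iw_i\ell_i(x)^+,\ RF(x),\ 1\Big).\tag{10}$$
The maximizer in state $i\le t$ is determined by the sign of $\ell_i(x)$.

*Rewards.* Write $\rho=(\delta,x)\in\mathbf R^t\times\mathbf R^d$. Let $y(x)\in\mathbf R^n$ be affine in $x$ and represent the element $-(0,x,1)$ of $X$. Let the reward of action $a$ in state $i$ be $y_i(x)-\beta p(i,a)y(x)$, reduced by $\delta_i$ if $a=1$. For the policy $\lambda\equiv0$, this gives $u_\lambda=y(x)$ and $\Delta_\lambda(i,1,\rho)=\delta_i$.

*Perturbation.* Now take any data sufficiently close to these. The $t$ equations $\Delta_\lambda(i,1,\rho)=0$ have a unique solution $\delta(x)$, which is affine in $x$ and uniformly small on $[-1,1]^d$. At $\rho(x)=(\delta(x),x)\in\mathscr P$ all gaps vanish, and $e_0(\rho(x))$ is uniformly close to $(0,x,1)$.

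Let $\bar s=1+\max_{|x|\le1}|\sum_iw_i\ell_i(x)^+|$. Suppose $x\in Z_j$, and let $e$ be either $e_0(\rho(x))$ or $(s,x,1)$ with $|s|\le\bar s$. By (10) and compactness, the following hold for all such $e$ throughout a neighborhood of the constructed data. The maximizing policy at $e$ is unique, and it is given by the signs of the $\ell_i(z_j)$. The image of $e$ under the recursion with zero gaps is a positive multiple of some $(s',x',1)$, which is continuous in $e$ and satisfies
$$|s'|\le\bar s,\qquad|x'-RF_j(x-z_j)|\le1.\tag{11}$$

*Realizing every sequence.* We finish with a standard horseshoe argument. Fix $j_0,\dots,j_{K-1}\in\{1,\dots,m\}$ and put $x_K=0$. Given $(x_0,\dots,x_{K-1})\in\prod_kZ_{j_k}$, let $(s_1,x_1',1)$ be the normalized image of $e_0(\rho(x_0))$. For $1\le k<K$, let $(s_{k+1},x_{k+1}',1)$ be the normalized image of $(s_k,x_k,1)$. Consider the continuous map
$$x_k\ \mapsto\ x_k+(RF_{j_k})^{-1}(x_{k+1}-x'_{k+1}),\qquad0\le k<K.$$
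By (11), its $k$th component lies within $2\|F_{j_k}^{-1}\|/R\le\eta$ of $z_{j_k}$. So it maps $\prod_kZ_{j_k}$ into itself, and Brouwer's theorem gives a fixed point. There $x_k'=x_k$ for all $k\ge1$, so $e_k(\rho(x_0))$ is a positive multiple of $(s_k,x_k,1)$ for $1\le k<K$. The only optimal strategy at $\rho(x_0)$ is therefore the one specified by $j_0,\dots,j_{K-1}$. Different sequences specify different strategies, so $M_K\ge m^K$. ∎

**Proof of Proposition 3.** The map $|x|-\frac12$ is a $(1,1,2)$-fold. This proves case 1, and case 2 for $N=2$.

For $t\ge2$, identify $\mathbf R^{t-1}$ with $\{y\in\mathbf R^t:\sum_iy_i=1\}$ and let $\ell_i(y)=y_i$. Put $\psi(z)=\max\{z,-tz\}$ and
$$F(y)=\big(\psi(y_i)-\psi(y_t)\big)_{i<t}.$$
For a nonempty $I\subseteq\{1,\dots,t\}$, the number $\kappa_I=\#I-(t-\#I)/t$ is positive. The point with $y_i=1/\kappa_I$ for $i\in I$ and $y_i=-1/(t\kappa_I)$ otherwise is a zero of $F$. A vector in the kernel of the Jacobian there is a multiple of that point and has coordinate sum zero, so it vanishes. Hence $F$ is a $(t,t-1,2^t-1)$-fold. Taking $t=2$ and $t=3$ gives $m=3$ for $N=3$ and $m=7$ for $N=5$.

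Finally, a direct product of folds is a fold, in which the values of $t$ and $d$ add and the values of $m$ multiply. Two copies of the $(1,1,2)$-fold give $m=4$ for $N=4$. Copies of the $(3,2,7)$-fold give case 3. ∎

## 5. Conclusions

For almost all data, the number of imprecise parameters limits how fast the required set of strategies can grow with the horizon, regardless of the size of the process. With one parameter, or with two states, the fully pruned sets of the successive approximations procedure have polynomial size. With two parameters and three states, they can grow like $2^K$ on an open set of problems that have only two policies. On such problems, White and El-Deib's policy iteration has at most two policies to evaluate, while exact successive approximations accumulates exponentially many affine functions.

Open sets have positive measure, so Propositions 1 and 3 determine the largest growth factor that occurs with positive measure for $N\le5$. For $N\ge6$ they place it between $7^{\lfloor N/5\rfloor}$ and $B(N)\le\varphi^N$, and we have not determined its exact value. Two further questions remain. One is whether the degree in Proposition 2 can be made independent of the data when $N=1$. The other is what happens when a pattern of zero transition probabilities is prescribed, a case our upper bounds do not cover.
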